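# Label-consistent clustering for every budget at once

Claude

*Autonomous unpublished manuscript*

## Abstract

The label-consistent $k$-center problem of Gadekar, Gionis and Marette asks for the best clustering that differs from a historical one in at most $b$ labels. The budget $b$ is fixed in advance, and all changes take effect together. We ask whether one sequence of single-point relabelings can serve every budget. At most $k$ centers may be in use at any moment. For every $b$, the radius from step $\beta b$ onward must be within a factor $\alpha$ of the optimum for budget $b$.

We show that such sequences always exist, and we determine the best possible value of each parameter. The smallest $\beta$ attainable with constant $\alpha$ is exactly $3+2\sqrt2$, and we attain it in polynomial time. The smallest $\alpha$ attainable with constant $\beta$ is exactly $3$, and we attain $\alpha=9$ in polynomial time. Both lower bounds are unconditional.

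## 1 Introduction

Once a clustering has been published, changing the label of a point has a cost. Gadekar, Gionis and Marette [7] model this with the *label-consistent $k$-center* problem. The input contains a historical clustering and a budget $b$, and the task is to minimize the radius while relabeling at most $b$ points. They give a polynomial-time $3$-approximation, and they propose solving the problem repeatedly so that a clustering improves in small steps.

Small steps do not by themselves guarantee progress. Suppose that every point is labeled with its nearest historical center and that every cluster has more than $b$ points. Then no center can be replaced within one round (see also [8, Figure 2]). Doing nothing is optimal in every round, however poor the clustering is.

Spreading a large-budget solution over many rounds does not work directly either. Consider an operator who migrates clients between $k$ servers, one client at a time. A server has to be emptied before a new one can be started, and its clients need acceptable service in the meantime. The operator may also not know how long the migration will be allowed to run. A good plan for a thousand moves may achieve nothing in its first hundred.

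In this paper, we ask for a single *relabeling schedule* that is good wherever it is interrupted. Let $r^*(b)$ be the optimal radius for budget $b$. A schedule has *stretch* $\alpha$ and *slowdown* $\beta$ if its radius after $t$ steps is at most $\alpha\,r^*(\lfloor t/\beta\rfloor)$, for every $t$. Cutting it into blocks of $b$ steps gives a feasible run of the iterative framework of [7] on fixed data. The radius after $s$ rounds is then at most $\alpha\,r^*(\lfloor sb/\beta\rfloor)$, even for $b=1$.

Our contributions are the following.

- We prove that stretch below $3$ is impossible at any slowdown, and that slowdown below $3+2\sqrt2\approx5.83$ is impossible at any stretch (Theorem 1).
- We present Handover, which shows that every instance has a schedule with stretch $3$ and constant slowdown. Its polynomial-time version has stretch $9$ (Theorem 2).
- As our main result, we present DrainAndPark, a polynomial-time algorithm with constant stretch and slowdown exactly $3+2\sqrt2$ (Theorem 3).

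The main result is better than one might expect. Not knowing the budget costs a factor $3+2\sqrt2$, even if relabelings may be applied in batches. Moving one point at a time can cost a factor approaching $2$, even if the budget is known. Theorem 3 shows that the two restrictions together cost no more slowdown than the first alone.

## 2 Related work

**Label-consistent clustering.** Besides their $3$-approximation, Gadekar et al. [7] give a $2$-approximation in time $2^k\,\mathrm{poly}(n)$. Chakraborty et al. [2] independently introduced a closely related model for $k$-center and $k$-median. Gadekar, Gionis, Marette and Nießen [8] relax the model by letting centers move free of charge. These works compute one solution for one given budget. We reuse the greedy choice of heavy historical centers from [7].

**Incremental clustering and doubling.** Incremental algorithms serve every number $k$ of centers with one sequence [9, 11, 14]. Chrobak et al. [4] relate such problems to online bidding. Disser et al. [5] order the steps of a transformation so that every prefix is competitive, for maximization objectives. In our problem $k$ is fixed, and earlier steps may have to be undone. Geometrically growing budgets are standard in this area, as is the recurrence argument that ends the proof of Theorem 1(ii). The constant $3+2\sqrt2$ also arises from doubling in the online traveling repairman problem [12]. Our main work is to attain it when every intermediate labeling must be a good $k$-clustering.

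**Gradual transformations.** Solomon and Solomon [15] transform one matching into another through good intermediate matchings. Dynamic clustering algorithms install a new center set gradually [6, 10]. The closest statement we know is the migration lemma of Fan [6, Lemma 6.1]. It passes from a center set $A$ to a center set $B$ while serving each point $x$ within distance $2d(x,A)+d(x,B)$. As in other work on center recourse [1, 13], it counts changes of centers, and it treats a swap as a single step. Here a swap takes as many steps as the cluster has points, and may not be possible at all.

## 3 Relabeling schedules

**Label-consistent clustering.** Let $(X,d)$ be a metric space with $n\ge k$ points. We identify a $k$-clustering with its labeling $\ell:X\to X$, where $|\ell(X)|\le k$. The points of $\ell(X)$ are its centers. This agrees with [7] after adding unused centers. Put
$$\mathrm{cost}(\ell)=\max_{x\in X}d(x,\ell(x)),\qquad \Delta(\ell,\ell')=|\{x:\ell(x)\ne\ell'(x)\}|.$$
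An instance consists of $(X,d)$, $k$, and a historical $k$-clustering $\ell_H$ with center set $H$. For an integer $b\ge0$, let $r^*(b)$ be the least cost of a $k$-clustering $\ell$ with $\Delta(\ell_H,\ell)\le b$.

**Definition 1 (Schedule).** A *schedule* is an eventually constant sequence of $k$-clusterings $\ell_0=\ell_H,\ell_1,\ell_2,\dots$ with $\Delta(\ell_t,\ell_{t+1})\le1$ for all $t$. For $\alpha,\beta\ge1$, it is an *$(\alpha,\beta)$-schedule* if
$$\mathrm{cost}(\ell_t)\le\alpha\,r^*(b)\qquad\text{for all integers } b\ge0\text{ and }t\ge\beta b.$$

We call the change of one label a *move*. The benchmark $r^*(b)$ knows the budget and makes all its changes simultaneously.

Simultaneous changes are a real advantage. Take $k=2$ and two distant, tight groups of $w\ge2$ points each. Both historical centers lie in the first group, and each of them labels one group. The benchmark repairs this with $w$ relabelings. A schedule needs $w-1$ moves before it can use any new center, and $w$ more to relabel the second group.

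The following lower bounds do not depend on any complexity assumption. They are proved in Appendices A.1 and A.2.

**Theorem 1.** *Let $\alpha,\beta\ge1$.*

*(i) If $\alpha<3$, some instance has no $(\alpha,\beta)$-schedule.*

*(ii) If $\beta<3+2\sqrt2$, some ultrametric instance has no $(\alpha,\beta)$-schedule.*

## 4 Algorithms

Section 4.1 matches the first lower bound. Sections 4.2 and 4.3 match the second.

**Notation.** $\mathrm{Ball}(x,r)$ is the closed ball of radius $r$ around $x$. The smallest distance between distinct points is $d_{\min}$.

### 4.1 A schedule with optimal stretch

**Theorem 2.** *Given a $\gamma$-approximation algorithm for label-consistent $k$-center, a $(3\gamma,24)$-schedule can be computed with $O(\log n)$ calls to it and polynomial additional time. In particular, every instance has a $(3,24)$-schedule.*

With the two algorithms of [7], this gives a $(9,24)$-schedule in polynomial time and a $(6,24)$-schedule in time $2^k\,\mathrm{poly}(n)$.

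**Overview of the Handover algorithm.** The algorithm computes solutions for the budgets $1,3,7,15,\dots$ and moves toward each in turn. It may be unable to reach a target exactly, because there may be no center that it can afford to empty. The next lemma shows that it can always get within a factor $2$ of the target's cost.

**Lemma 1.** *Let $\ell,\ell^*$ be $k$-clusterings with $\mathrm{cost}(\ell)\le R$ and $\mathrm{cost}(\ell^*)\le r\le R$. In polynomial time one can find moves that lead from $\ell$ to a clustering of cost at most $2r$, through $k$-clusterings of cost at most $R+r$. Only points with $\ell(x)\ne\ell^*(x)$ move, each at most three times.*

The proof keeps two certificates that the current centers cover $X$, one based on $\ell$ and one on $\ell^*$. A counting argument finds a center whose removal breaks at most one certificate, and the freed slot is used to repair it. Lemma 1 and Theorem 2 are proved in Appendix A.3.

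### 4.2 A schedule with optimal slowdown

**Theorem 3.** *A $(54,\,3+2\sqrt2)$-schedule can be computed in polynomial time.*

We describe the algorithm in Section 4.2.1 and analyze it in Section 4.2.2. The proof is completed in Section 4.3.

#### 4.2.1 Overview of the DrainAndPark algorithm

When a center is emptied, some of its points may be headed for a center that is not yet open. These points must be *parked* elsewhere and moved again. The algorithm plans all its center sets in advance, so that each point is parked at most once in the whole schedule.

Assume $\mathrm{cost}(\ell_H)>0$, since otherwise no move is needed. Let $r_j=6^{-j}\,\mathrm{cost}(\ell_H)$, and let $J$ be the first index with $9r_J<d_{\min}$.

**Cells.** We use a finite version of the dyadic cubes of Christ [3]. Appendix A.4 verifies the constants.

**Lemma 2.** *One can compute partitions $\mathcal P_0,\dots,\mathcal P_J$ of $X$, each refining the previous one, such that every cell $Q\in\mathcal P_j$ has a representative $s$ with $\mathrm{Ball}(s,r_j)\subseteq Q\subseteq\mathrm{Ball}(s,4r_j)$.*

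A clustering of cost at most $r_j$ has a center in every cell of $\mathcal P_j$, namely the label of the representative. In particular, $H$ meets every cell of $\mathcal P_0$. Let $m\le J$ be the largest index with $|\mathcal P_m|\le k$.

**Targets.** For $j\le m$ and $B\subseteq X$, define
$$U_j=\{x:d(x,\ell_H(x))>r_j\},\qquad M_j(B)=U_j\cup\{x:\ell_H(x)\notin B\}.$$
Let $B_j$ minimize $|M_j(B)|$ among the sets of at most $k$ points that meet every cell of $\mathcal P_j$. Write
$$M_j=M_j(B_j),\qquad b_j=|M_j|,\qquad u_j=|U_j|.$$

The set $B_j$ is found greedily, as in [7]. Give each point $h$ the weight $|\{x\notin U_j:\ell_H(x)=h\}|$. Then $|M_j(B)|$ equals $n$ minus the weight of $B$. So it is optimal to take a heaviest point of every cell, followed by the $k-|\mathcal P_j|$ heaviest remaining points.

**Center sets.** The algorithm visits only some of the scales. These are the *checkpoints* $0=j_0<j_1<\dots<j_N=m$, chosen in Section 4.3. A superscript $i$ refers to scale $j_i$, so $\mathcal P^i=\mathcal P_{j_i}$, and likewise for $B^i$, $U^i$ and $M^i$.

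Put $C_0=H$. For $i\ge1$, call a cell $Q\in\mathcal P^i$ *vacant* if $Q\cap C_{i-1}=\emptyset$. Define $C_i$ cell by cell:
$$
C_i\cap Q=\begin{cases}
B^i\cap Q&\text{if $Q$ is vacant},\\
C_{i-1}\cap B^i\cap Q&\text{if this set is nonempty},\\
\text{one point of }C_{i-1}\cap Q&\text{otherwise}.
\end{cases}
$$
In each case $1\le|C_i\cap Q|\le|B^i\cap Q|$. Hence $|C_i|\le k$, and $C_i$ meets every cell of $\mathcal P^i$. We record two more consequences of the definition.

- **(F1)** If $Q$ is not vacant, then $C_i\cap Q\subseteq C_{i-1}$.
- **(F2)** A point of $B^i$ belongs to $C_i$ if it lies in $C_{i-1}$ or in a vacant cell.

**Hosts.** A point that leaves its historical center is sent to a *host*, which is a center that will never be closed.

**Lemma 3.** *One can compute maps $g_0,\dots,g_N:X\to X$ such that:*

*(a) $g_i(x)$ lies in the $\mathcal P^i$-cell of $x$ and in $C_i\cap C_{i+1}\cap\dots\cap C_N$;*

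*(b) if $i\ge1$ and the $\mathcal P^i$-cell of $x$ is not vacant, then $g_i(x)=g_{i-1}(x)$.*

*Proof.* We work backward. Let $g_N(x)$ be any point of $C_N$ in the $\mathcal P^N$-cell of $x$. Now suppose $g_i$ is defined.

If the $\mathcal P^i$-cell of $x$ is not vacant, put $g_{i-1}(x)=g_i(x)$. This point is in $C_{i-1}$ by (F1).

Otherwise, choose $a\in C_{i-1}$ in the $\mathcal P^{i-1}$-cell of $x$, and put $g_{i-1}(x)=g_i(a)$. The $\mathcal P^i$-cell of $a$ is not vacant, so this point is in $C_{i-1}$ by (F1).

In both cases the chosen point lies in the $\mathcal P^{i-1}$-cell of $x$, because the partitions are nested. ∎

Writing $h=\ell_H(x)$, we define the labeling at checkpoint $i$ by
$$
\lambda_i(x)=\begin{cases}
g_i(x)&\text{if }x\in U^i,\\
h&\text{if }x\notin U^i\text{ and }h\in C_i,\\
g_i(h)&\text{if }x\notin U^i\text{ and }h\notin C_i.
\end{cases}
$$
Then $\lambda_0=\ell_H$ and $\lambda_i(X)\subseteq C_i$. Cells of $\mathcal P^i$ have diameter at most $8r_{j_i}$, so $\mathrm{cost}(\lambda_i)\le9r_{j_i}$.

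**Moves.** Stage $i=1,\dots,N$ leads from $\lambda_{i-1}$ to $\lambda_i$ in three phases. A move that would not change a label is skipped.

**(i) Drain phase.** Every point $x$ with $\lambda_{i-1}(x)\notin C_i$ moves to $g_i(\ell_H(x))$. Such a point is called *parked* if $x\in U^i$.

**(ii) Update phase.** Every point $x$ that is not parked moves to $\lambda_i(x)$.

**(iii) Release phase.** The parked points $x$ move to $\lambda_i(x)$, in nonincreasing order of $d(x,\ell_H(x))$.

#### 4.2.2 Analysis

We first compare the numbers $b_j$ with the benchmark.

**Lemma 4.** *We have $0=b_0<b_1\le\dots\le b_m$, $\;0=u_0\le\dots\le u_m$, and $u_j\le b_j$. If $j\le J$ and $r^*(b)\le r_j$, then $j\le m$ and $b_j\le b$.*

*Proof.* Let $\ell^*$ attain $r^*(b)\le r_j$. Its center set $B$ meets every cell of $\mathcal P_j$, so $j\le m$. It relabels every point of $M_j(B)$, so $b_j\le b$. Taking $j=b=0$ gives $b_0=0$.

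The sets $U_j$ grow with $j$, and $B_{j+1}$ meets every cell of $\mathcal P_j$. So both sequences are nondecreasing. Finally, $U_j\subseteq M_j$, and $U_1\neq\emptyset$ because $r_1<\mathrm{cost}(\ell_H)$. ∎

The next lemma holds for every choice of checkpoints.

**Lemma 5.** *The algorithm produces a schedule whose cost never exceeds $9r_0$. If $j_{i-1}<j\le j_i$, then the cost is at most $9r_j$ at all times $t\ge T_j$, where*
$$T_j=\sum_{s=1}^{i-1}\bigl(2b_{j_s}-u_{j_s}\bigr)+b_{j_i}+u_j.\tag{1}$$

*Proof.* Throughout, $h$ denotes $\ell_H(x)$.

**Feasibility.** Suppose $x$ is drained in stage $i$. By Lemma 3(a), every value of $g_{i-1}$ lies in $C_i$. So we must have $\lambda_{i-1}(x)=h\in C_{i-1}\setminus C_i$ and $x\notin U^{i-1}$. The $\mathcal P^i$-cell of $h$ is then not vacant, which gives
$$g_i(h)=g_{i-1}(h)\in C_{i-1}\cap C_i.$$
Thus all labels lie in $C_{i-1}$ during the drain phase, and in $C_i$ from the end of that phase to the end of the stage. At most $k$ centers are ever in use.

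We also see that a point parked in stage $i$ lies in $U^i\setminus U^{i-1}$. A drained point that is not parked already has its label $\lambda_i(x)$. So each point moves at most once in the first two phases of a stage.

**Cost.** During stage $i$, a point $x$ has label $\lambda_{i-1}(x)$ or $\lambda_i(x)$, or it is parked at distance at most $d(x,h)+8r_{j_i}$. A parked point satisfies $d(x,h)\le r_{j_{i-1}}$. Hence the cost is at most $9r_{j_{i-1}}$ throughout stage $i$.

Let $\tau$ be the first time at which the update phase of stage $i$ is complete and all parked points in $U_j$ have been released. Every point still parked has $d(x,h)\le r_j$, and every other point has label $\lambda_i(x)$. So the cost is at most $9r_j$ from time $\tau$ to the end of the stage. By the previous paragraph, the same bound holds at all later times. It remains to show that $\tau\le T_j$.

**Number of moves.** Each point is parked in at most one stage, and every point released by time $\tau$ lies in $U_j$. So there are at most $u_j$ release moves up to time $\tau$.

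Now consider the first two phases of a stage $s\le i$. Points of $M^s$ make at most $b_{j_s}$ moves. Let $x\notin M^s$, so that $h\in B^s$ and $x\notin U^s\supseteq U^{s-1}$. There are three cases.

- If $h\in C_{s-1}$, then $h\in C_s$ by (F2), and $x$ does not move.
- If $h\notin C_{s-1}\cup C_s$, then the cell of $h$ is not vacant by (F2). So $g_s(h)=g_{s-1}(h)$, and $x$ does not move.
- If $h\in C_s\setminus C_{s-1}$, then $x$ returns to $h$.

In the third case, since $h\in C_0$, there is a last stage $s'<s$ with $h\in C_{s'-1}\setminus C_{s'}$. By (F2) we have $h\notin B^{s'}$, so $x\in M^{s'}\setminus U^{s'}$. Charge the return to the pair $(x,s')$. No pair is charged twice, because $s$ is the first stage after $s'$ whose center set contains $h$.

So there are at most $\sum_{s=1}^{i-1}(b_{j_s}-u_{j_s})$ returns in stages $1,\dots,i$. Adding the three counts gives (1). ∎

### 4.3 Choosing the checkpoints

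Without the terms involving $u$, the bound (1) is a standard doubling problem. Budgets growing by the factor $1+\sqrt2$ would give $T_j\le(3+2\sqrt2)b_j$.

Parking adds the term $u_j$, which can be as large as $b_j$. The terms $-u_{j_s}$ repay this cost, but only in later stages. We therefore avoid placing a checkpoint just before a sharp rise of $u$. The next lemma, proved in Appendix A.5, shows that this costs no slowdown.

**Lemma 6.** *For integer sequences as in the first sentence of Lemma 4, with $b_m\le n$, one can compute in polynomial time checkpoints such that $T_j\le(3+2\sqrt2)\,b_j$ for all $1\le j\le m$.*

*Proof of Theorem 3.* Use the checkpoints of Lemma 6. Given $b$, let $j\le J$ be the largest index with $r^*(b)\le r_j$. It exists because $r^*(b)\le r_0$.

By Lemmas 4, 5 and 6, the cost is at most $9r_j$ at all times $t\ge(3+2\sqrt2)b$. If $j<J$, then $9r_j=54r_{j+1}<54\,r^*(b)$. If $j=J$, the cost is below $d_{\min}$ and hence zero.

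The number of scales is logarithmic in the aspect ratio of $(X,d)$. So all steps take time polynomial in the input length. ∎

## 5 Conclusion and future work

One sequence of single-point relabelings can approximate label-consistent $k$-center for all budgets simultaneously. The optimal stretch is $3$, and the optimal slowdown is $3+2\sqrt2$. Among the objectives defined in [7], only $k$-center admits such a result. For $k=1$ no move is possible, and an outlying historical center makes the $\ell_p$ cost about $n^{1/p}$ times the optimum.

Our two optimal constants come from different algorithms, and we have not optimized the accompanying constants $24$ and $54$. We leave open whether a $(3,\,3+2\sqrt2)$-schedule always exists, and whether stretch $3$ with constant slowdown can be computed in polynomial time.

## Appendix A. Omitted proofs

### A.1 Proof of Theorem 1(i)

We build an instance in which, by the time a schedule could empty a cluster, the benchmark has become too small to allow it. Notation in this proof and the next is local.

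Choose an integer $m\ge1$ with $\theta=2^{-1/m}>\alpha/3$. Put $\rho_i=2\theta^i$ for $0\le i\le2m$. Thus $\rho_0=2$, $\rho_m=1$ and $\rho_{2m}=1/2$.

**The graph.** There is one gadget for each *level* $i=1,\dots,2m$.

- For $i\le m$, the gadget is a triangle on $a_i,p_i,c_i$. The two edges at $a_i$ have length $1$, and the edge $p_ic_i$ has length $\rho_i$.
- For $i>m$, the gadget has two hubs $z_i,w_i$, joined by $L_i$ internally disjoint paths of the form $z_i,p,a,w_i$. All its edges have length $\rho_i$. Here $L_i$ is $m+1$ plus the number of vertices of lower levels.

For $i\le m<j$, add a *link* $c_iz_j$ of length $\rho_i$ whenever $\rho_i\le2\rho_j$. Every $c_i$ is linked to $z_{m+1}$, and $c_m$ is linked to every $z_j$. So the graph is connected.

We call the $a$-vertices *sites*. The $p$-vertex adjacent to a site is its *witness*.

**The instance.** Place $W_i$ points on each site of level $i$, and two points on every other vertex. For $0\le i\le 2m$, let $n_i$ be the number of points that are not on sites of level greater than $i$. Set $W_i=\lceil\beta n_{i-1}\rceil+1$. This is well defined because $n_{i-1}$ depends only on $W_1,\dots,W_{i-1}$.

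Points on different vertices are at their shortest-path distance, and distinct points on the same vertex are at distance $1/2$. This is a metric, since all edges have length at least $1/2$.

Let $H$ contain one point of each site, let $k=|H|$, and label every point with a nearest point of $H$. Sites are pairwise nonadjacent, so the points on a site are labeled with that site's center.

**Claim A.** *The distance from $z_j$ to the nearest site is $2\rho_j$. The witness of a level-$i$ site is at distance at least $3\rho_i$ from every other site.*

*Proof.* A path from $z_j$ that starts inside its own gadget first reaches a site after length $2\rho_j<2$. A path to a site that starts with a link uses two edges at some $c_i$, and each has length at least $1$. This proves the first statement.

For $i\le m$, a path from $p_i$ to another site first reaches $c_i$, after length at least $\rho_i$. It then uses a link of length $\rho_i$ to some $z_j$, and needs a further $2\rho_j\ge\rho_i$.

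For $i>m$, a path from a witness to another site starts toward $z_i$ or toward its own site. In the first case its length is at least $\rho_i+2\rho_i$. In the second case it passes through $w_i$ and has length at least $3\rho_i$. ∎

**Claim B.** *$r^*(n_i)\le\rho_i$ for $0\le i\le2m$.*

*Proof.* It suffices to find at most $k$ vertices that cover all vertices within $\rho_i$ and include all sites of level greater than $i$. The points on those sites can then keep their labels.

For $i=0$, take all sites.

For $1\le i\le m$, take all sites but replace $a_i$ by $c_i$. The vertex $c_i$ covers its own triangle. Every other vertex except the $z_j$ is within $1\le\rho_i$ of a remaining site. Each $z_j$ is either linked to $c_i$ or within $2\rho_j<\rho_i$ of a site of its own gadget.

For $i>m$, drop the $L_i$ sites of level $i$. Add $w_i$, all $m$ hubs $z_j$, and all vertices of lower levels. This adds at most $L_i$ vertices. The hubs $z_i$ and $w_i$ cover level $i$ within $\rho_i$, and each higher level $j$ is covered within $\rho_j$. ∎

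Suppose an $(\alpha,\beta)$-schedule exists. By Claim B, its cost is eventually at most $\alpha/2<2\theta=2\rho_{m+1}$. By Claim A, it must therefore use a label outside $H$. Let $t+1$ be the first time it does so.

Since $|H|=k$, some historical center $a$ is unused at time $t+1$. So at most one point has label $a$ at time $t$. Let $i$ be the level of $a$. At least $W_i-1$ points have moved by then, so $t\ge\beta n_{i-1}$.

At time $t$, one of the two points on the witness of $a$ is labeled with another center of $H$. The two claims give
$$\mathrm{cost}(\ell_t)\ge3\rho_i=3\theta\rho_{i-1}>\alpha\rho_{i-1}\ge\alpha\,r^*(n_{i-1}),$$
a contradiction. ∎

### A.2 Proof of Theorem 1(ii)

Let $\varepsilon=1/(2\alpha)$, and let $m$ be large. The space consists of a point $o$ and groups $P_i,P_i'$ of $i$ points each, for $1\le i\le m$. Distinct points of one group are at distance $\varepsilon^{m+1}$. Points of $P_i$ are at distance $\varepsilon^i$ from points of $P_i'$. All other distances are $1$. This is an ultrametric.

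Let $k=2m$. Each group is labeled with one of its own points, and $o$ is labeled with the center of $P_1$. Merging $P_i'$ into $P_i$ and making $o$ a center shows that $r^*(i+1)\le\varepsilon^i$.

Consider any $k$-clustering of cost below $\varepsilon^i$, where $0\le i<m$. Every group of index at most $i$ is labeled inside itself. The point $o$ must be a center, so some group contains no center. That group has index greater than $i$ and is labeled entirely outside itself.

Suppose an $(\alpha,\beta)$-schedule exists, and put $i_0=0$. While $i_s<m$, consider the time $\lceil\beta(i_s+2)\rceil$. The cost at this time is at most $\alpha\varepsilon^{i_s+1}<\varepsilon^{i_s}$. So some group $G_{s+1}$, of index $i_{s+1}>i_s$, is labeled outside itself. The groups $G_1,\dots,G_s$ are labeled inside themselves again, so each of their points has moved at least twice. With $S_s=i_1+\dots+i_s$, we obtain
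$$i_{s+1}+2S_s\le\beta i_s+2\beta+1.\tag{2}$$

Fix $\beta'$ with $\beta<\beta'<3+2\sqrt2$, and fix $s_0\ge2$ with $(\beta'-\beta)s_0\ge2\beta+1$. Since $i_s\ge s$, inequality (2) gives
$$S_{s+1}+S_s\le\beta'(S_s-S_{s-1})\qquad\text{for } s\ge s_0.$$
The ratios $\mu_s=S_s/S_{s-1}>1$ therefore satisfy
$$\mu_{s+1}\le\beta'-1-\frac{\beta'}{\mu_s}\le\mu_s-\eta,\qquad\text{where }\eta=1+2\sqrt{\beta'}-\beta'.$$
The second inequality uses $\mu_s+\beta'/\mu_s\ge2\sqrt{\beta'}$. We have $\eta>0$ because $\sqrt{\beta'}<1+\sqrt2$.

Since $\mu_{s_0+1}\le\beta'$, the length of the sequence $(i_s)$ is bounded in terms of $\beta$ alone. By (2), so is its last term. But its last term is $m$, which is a contradiction for large $m$. ∎

This proof uses only the total number of relabelings made by each time. It therefore also applies when relabelings are made in batches.

### A.3 Proofs of Lemma 1 and Theorem 2

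*Proof of Lemma 1.* Let $C=\ell(X)$ and $B=\ell^*(X)$. We first transform a center set $K$, initially equal to $C$. We delete only points of $C\setminus B$ and insert only points of $B$. Consider two conditions.

- **(I)** Every $c\in B$ has $d(c,K)\le R$.
- **(II)** Every $a\in C$ has $a\in K$ or $\ell^*(a)\in K$.

Both hold initially. Each one alone implies $d(x,K)\le R+r$ for all $x\in X$. For (I), go through $\ell^*(x)$, and for (II), go through $\ell(x)$.

Suppose both conditions hold and some $c\in B$ has $d(c,K)>r$. If $|K|<k$, insert $c$.

Otherwise $|K\setminus B|\ge|B\setminus K|$. Call a point of $B$ *private* to $a\in K\setminus B$ if $a$ is the only point of $K$ within distance $R$ of it. Private points lie in $B\setminus K$, and different centers have disjoint sets of private points.

*Case 1: some $a\in K\setminus B$ has no private point.* Delete $a$, which preserves (I). Then insert $\ell^*(a)$ if it is absent, which restores (II).

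*Case 2: every $a\in K\setminus B$ has a private point.* By counting, each has exactly one, and these points exhaust $B\setminus K$. Let $a$ be the center to which $c$ is private.

We have $d(a,\ell^*(a))\le r<d(a,c)$, so $\ell^*(a)\ne c$. If $\ell^*(a)$ were not in $K$, it would be private to some center. That center would have to be $a$, since $r\le R$, and then $a$ would have two private points. Hence $\ell^*(a)\in K$.

Delete $a$, which preserves (II). Then insert $c$, which restores (I).

Deleted points never return and inserted points never leave. So the process ends after at most $2k$ operations. Every intermediate set has at most $k$ points, contains $C\cap B$, and covers $X$ within $R+r$. The final set is within $r$ of every point of $B$, so it covers $X$ within $2r$.

We now realize this sequence by moves, keeping all labels in the current set $K$. A point with $\ell(x)=\ell^*(x)$ never moves. Its label lies in $C\cap B$, at distance at most $r$. Every other point $x$ moves as follows.

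1. At the start, it moves to the point of $C\cap\mathrm{Ball}(x,R+r)$ that stays in $K$ longest.
2. Just before that point is deleted, if it ever is, $x$ moves to another point of $K$ within distance $R+r$. By the choice in step 1, this point is not in $C$, so it is never deleted.
3. At the end, it moves to a nearest point of $K$.

These moves have all the stated properties. ∎

*Proof of Theorem 2.* Let $\ell^*_0=\ell_H$. For $i=1,\dots,\lceil\log_2(n+1)\rceil$, let $\ell_i^*$ be a $\gamma$-approximate solution for budget $2^i-1$. Replace it by $\ell^*_{i-1}$ if the latter is cheaper. The costs $\rho_i=\mathrm{cost}(\ell_i^*)$ are then nonincreasing.

Stage $i$ applies Lemma 1 to the current clustering and $\ell_i^*$, with $R=2\rho_{i-1}$ and $r=\rho_i$. The stage ends with cost at most $2\rho_i$, so the next application is valid. The cost during the stage is at most $3\rho_{i-1}$. Thus the cost is at most $3\rho_i$ at all times from the end of stage $i$ onward. It is also at most $3\rho_0=3r^*(0)$ at all times, which handles $b=0$.

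By induction, every point that moves in stage $i$ is relabeled, relative to $\ell_H$, by one of $\ell_1^*,\dots,\ell_i^*$. There are fewer than $2^{i+1}$ such points. So stages $1,\dots,i$ take fewer than $3\cdot2^{i+2}$ moves in total.

Let $1\le b\le n$, and choose $i$ with $2^{i-1}\le b\le2^i-1$. Stage $i$ ends by time $24b$, and $\rho_i\le\gamma\,r^*(b)$. Budgets $b>n$ follow from $r^*(b)=r^*(n)$. ∎

### A.4 Proof of Lemma 2

Let $\mathcal P_J$ consist of singletons. This is valid because $r_J<d_{\min}$.

Given $\mathcal P_{j+1}$, choose a maximal set $S$ of its representatives with pairwise distances greater than $\frac{10}3r_j$. Assign each cell of $\mathcal P_{j+1}$ to a point of $S$ nearest to its representative. The cells assigned to $s\in S$ together form a cell of $\mathcal P_j$, with representative $s$.

Every point is within $4r_{j+1}=\frac23r_j$ of its old representative. So it is within $\frac23r_j+\frac{10}3r_j=4r_j$ of its new one.

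If $d(x,s)\le r_j$ with $s\in S$, then the old representative of $x$ is within $\frac53r_j$ of $s$. It is therefore farther than $\frac53r_j$ from every other point of $S$, and $x$ lies in the cell of $s$. ∎

### A.5 Proof of Lemma 6

Put $q=1+\sqrt2$ and $\beta=q^2=2q+1=3+2\sqrt2$. For real $z\ge0$, define
$$u(z)=\max\{u_j:b_j\le z\},\qquad F(z)=\beta z-u(z).$$
The function $u$ is nondecreasing and satisfies $u(z)\le z$. The function $F$ is right-continuous and has slope $\beta$, apart from finitely many downward jumps.

Call $z$ *safe* if $F(z')\ge F(z)$ for all $z'\ge z$. The following claim is an instance of the classical rising-sun argument.

**Claim C.** *For every $R>0$ there is a largest safe $z\le R$. Moreover, there is $e\ge R-z$ such that $z+e$ is safe and $u(z+e)-u(z)=\beta e$. Consequently, $e\le z/(2q)$ and $z\ge(1-1/\beta)R$.*

*Proof.* Let $y$ minimize $F$ on $[R,\infty)$. Then $y$ is safe, and $F(y)>0=F(0)$. Let $z$ be the largest point of $[0,R]$ with $F(z)\le F(y)$. Both points exist because $F$ is lower semicontinuous and tends to infinity.

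We have $F(z)=F(y)$. This follows from the choice of $y$ if $z=R$, and from right-continuity otherwise. So $z$ is safe. No point of $(z,R]$ is safe, because $F$ exceeds $F(y)$ there.

Take $e=y-z$. Then $\beta e=u(y)-u(z)\le z+e$. This gives $e\le z/(\beta-1)=z/(2q)$ and $z\ge(1-1/\beta)y\ge(1-1/\beta)R$. ∎

**The sequence.** Start with $z_0=1/2$ and $e_0=0$. This point is safe, because $u$ vanishes on $[0,1)$ and $F\ge\beta-1>\beta/2$ on $[1,\infty)$. Given $z_0,\dots,z_i$, put
$$v_i=u(z_i),\qquad S_i=\sum_{s=1}^i(2z_s-v_s),\qquad R_{i+1}=F(z_i)-S_i.$$
Obtain $z_{i+1}$ and $e_{i+1}$ by applying Claim C to $R_{i+1}$.

We show by induction that the sequence is well defined and that
$$\Phi_i:=R_{i+1}-qz_i+\frac{v_i}{\sqrt2}\ \ge\ -\sqrt2\,e_i.\tag{3}$$
For $i=0$ we have $\Phi_0=(\beta-q)/2>0$.

Assume (3) holds for $i$. Using $v_i\le z_i$ and $e_i\le z_i/(2q)$, we get
$$R_{i+1}\ge\Bigl(q-\frac1{\sqrt2}-\frac1{\sqrt2\,q}\Bigr)z_i=\sqrt2\,z_i>z_i+e_i.$$
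So Claim C applies. Since $z_i+e_i$ is safe, we have $z_{i+1}\ge z_i+e_i$. It follows that
$$v_{i+1}-v_i\ge\beta e_i,\qquad z_{i+1}\ge(1-1/\beta)\sqrt2\,z_i>1.17\,z_i.\tag{4}$$

The definitions give
$$R_{i+2}=(\beta-2)z_{i+1}-S_i,\qquad S_i=\beta z_i-v_i-R_{i+1}.$$
Substitute these into $\Phi_{i+1}$ and use $\beta-2-q=q-1=\sqrt2$. The result is
$$\Phi_{i+1}=q\,\Phi_i+\frac{v_{i+1}-v_i}{\sqrt2}-\sqrt2\,(R_{i+1}-z_{i+1}).$$
By (3), (4) and $R_{i+1}-z_{i+1}\le e_{i+1}$,
$$\Phi_{i+1}\ge\frac{\beta-2q}{\sqrt2}\,e_i-\sqrt2\,e_{i+1}\ge-\sqrt2\,e_{i+1}.$$
This completes the induction.

**The checkpoints.** By (4), the sequence $(z_i)$ reaches $b_m$ after $O(\log n)$ steps, and we stop there. Let $j_i=\max\{j:b_j\le z_i\}$. Then $j_0=0$, the last index is $m$, $b_{j_i}\le z_i$, and $u_{j_i}=v_i$.

Let $j_{i-1}<j\le j_i$. Then $b_j>z_{i-1}$, and $z_{i-1}$ is safe. Therefore
$$\beta b_j-u_j\ \ge\ F(b_j)\ \ge\ F(z_{i-1})\ =\ S_{i-1}+R_i\ \ge\ \sum_{s=1}^{i-1}(2b_{j_s}-u_{j_s})+b_{j_i}.$$
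This says that $T_j\le\beta b_j$. If an index occurs several times among the $j_i$, keep only its first occurrence. This removes only nonnegative terms from (1).

Each application of Claim C scans the linear pieces of $F$. All numbers lie in $\mathbb Q(\sqrt2)$ and have polynomial bit length, so the checkpoints are computed in polynomial time. ∎
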